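\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\im}{\operatorname{Im}}

\title{A short proof of input-to-state stabilization of $1$-D linear
parabolic equations under boundary fixed-time control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of a theorem of Zheng and Zhu on the equation
$u_t=(au_x)_x+cu+f$, where $a\in H^2(0,1)$ is uniformly positive and
$c\in H^1(0,1)$. Their backstepping controller drives the undisturbed state
to zero at a fixed time $T_0$. On $(0,T_0)$, it also provides input-to-state
stability (ISS) in the $L^2$-norm with respect to bounded in-domain and
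Dirichlet boundary disturbances. We show that, up to two fixed isomorphisms,
the backstepping transformation with damping $\lambda$ is $e^{\lambda B}$,
where $Bh(z)=\frac12\int_0^z yh(y)\dd y$. The exponential series then bounds
the transformation and its inverse together, so no kernel equation has to be
solved or estimated. The disturbances are handled by the contraction argument
that gives well-posedness.
\end{abstract}

\section{Introduction}

Backstepping is a standard way of stabilizing parabolic equations from the
boundary; see \cite{KS}, and \cite{SK} for space-dependent diffusivity. Its
robustness to boundary disturbances can be expressed as input-to-state
stability (ISS); see \cite{KK,MKK}.

A time-invariant backstepping controller gives exponential decay at a chosen
rate $\lambda$. Coron and Nguyen \cite{CN} reached the equilibrium in finite
time by switching through larger and larger rates; see also \cite{EPEP} for
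constant coefficients. Zheng and Zhu \cite[Theorems~1 and~2]{ZZ} combined this
scheme with a splitting of the state. They obtained a single controller that
gives fixed-time stability without disturbances and ISS with in-domain and
Dirichlet boundary disturbances.

The main difficulty in these results is to show that the rate $\lambda$ costs
an overshoot of at most $e^{C\sqrt\lambda}$. The proof in \cite{ZZ} imports
four results from \cite{CN}: the solvability and estimate of a hyperbolic
kernel equation, the same for the inverse kernel, the inversion formula, and
the decay of the switched system. It then treats the disturbances by a
Lyapunov argument with Stampacchia's truncations. Other ways of bounding the
overshoot have appeared recently. In \cite{GHMXZ}, a Fredholm transformation
is estimated through an infinite Cauchy matrix, for suitably selected
$\lambda$. In \cite{XXZ}, a modal feedback with overshoot
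$e^{C\sqrt\lambda\ln\lambda}$ is constructed for the Allen--Cahn equation.
Neither result is stated for the controller and the rates of \cite{ZZ}.

In this paper, we prove both theorems of \cite{ZZ}, with the same controller
and hypotheses, without using any lemma of \cite{CN} or \cite{ZZ}. Our
starting point is the elementary identity
\begin{align}\label{key}
\frac{\partial}{\partial s}\,\frac{\sinh(\sqrt s\,z)}{\sqrt s}
=\frac12\int_0^z y\,\frac{\sinh(\sqrt s\,y)}{\sqrt s}\dd y .
\end{align}
Backstepping shifts the spectral parameter $s$ by $\lambda$, and \eqref{key}
says that this shift is generated by one integration operator $B$. The norm of
$B^n$ is at most $C^n/n!$, which bounds both $e^{\lambda B}$ and
$e^{-\lambda B}$ by $e^{2\sqrt{C\lambda}}$. The variable coefficients are
removed by two isomorphisms that do not depend on $\lambda$, so their norms
need no estimate. For the disturbances, we use neither a target system nor a
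Lyapunov functional.

The contribution is this factorization of the backstepping transformation and
the resulting proof, which to our knowledge are new. The ingredients are
classical. The two isomorphisms come from the transformation operators of
Sturm--Liouville theory \cite{Carroll,Marchenko}, whose known derivation from
the Paley--Wiener theorem we include. Written with its Bessel kernel,
$e^{\lambda B}$ is the constant-coefficient transformation of \cite{KS}, an
operator of Vekua--Erd\'elyi--Lowndes type (cf.\ \cite{Lowndes}). Liouville's
change of variables was used for backstepping in \cite{SK}, and eigenfunction
expansions were used for ISS in \cite{KK}. The switching scheme is due to
\cite{CN}, and the splitting and the choice of parameters to \cite{ZZ}.

Section~\ref{sec:setting} formulates the problem and constructs the
transformation. Section~\ref{sec:design} describes the controller and states
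the two theorems. They are proved in Section~\ref{sec:stability}, and
Section~\ref{sec:conclusion} concludes.

\paragraph*{Notation.}
Let $\mathbb{N}:=\{0,1,\dots\}$, $Q_t:=(0,1)\times(0,t)$,
$D:=\{(x,y)\mid 0\le y\le x\le1\}$, and $u[t]:=u(\cdot,t)$. We write
$\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and the norm
of the real $L^2$-space on the interval at hand. The operator norm on that
space is also denoted by $\|\cdot\|$.

\section{Problem setting and preliminaries}\label{sec:setting}

\subsection{Problem setting}\label{sec:problem}

For $T_0>0$, the system with control $U$ is
\begin{subequations}\label{plant}
\begin{align}
&u_t=(a(x)u_x)_x+c(x)u+f(x,t),\quad (x,t)\in Q_{T_0},\\
&u(0,t)=d_0(t),\quad u(1,t)=U(t)+d_1(t),\quad t\in(0,T_0),\\
&u[0]=u_0\in L^2(0,1).
\end{align}
\end{subequations}
As in \cite{ZZ}, we assume that $a\in H^2(0,1)$, $c\in H^1(0,1)$, and
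$1/\Lambda\le a\le\Lambda$ for some $\Lambda\ge1$. The disturbances are
measurable, and
\begin{align*}
\delta(t):=\|f\|_{L^\infty(Q_t)}+\|d_0\|_{L^\infty(0,t)}
+\|d_1\|_{L^\infty(0,t)}
\end{align*}
is finite for $t<T_0$. This covers the continuous disturbances of \cite{ZZ}:
an ISS estimate at time $t$ is empty if $\delta(t)=\infty$, and otherwise the
disturbances may be set to zero after time $t$.

Let $Ah:=(ah')'$. Let $\{e_j\}_{j\ge1}$ be an orthonormal basis of $L^2(0,1)$
with $Ae_j=-\mu_je_j$, $e_j(0)=e_j(1)=0$, and $\mu_j$ increasing. By the
min--max principle, $\mu_j\ge\pi^2j^2/\Lambda$. Multiplying \eqref{plant} by
$e_j$ and integrating by parts gives
\begin{align}\label{modes}
\langle u[t],e_j\rangle=e^{-\mu_jt}\langle u_0,e_j\rangle
+\int_0^te^{-\mu_j(t-\tau)}F_j(\tau)\dd\tau,\quad j\ge1,
\end{align}
where
\begin{align*}
F_j(t):=\langle cu[t]+f[t],e_j\rangle+a(0)e_j'(0)d_0(t)
-a(1)e_j'(1)\bigl(U(t)+d_1(t)\bigr).
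\end{align*}
By a \emph{solution} we mean a continuous $L^2(0,1)$-valued function of $t$
that satisfies \eqref{modes}. Classical solutions and the usual weak solutions
belong to this class, in which we prove existence and uniqueness.

The control should give $\|u[t]\|\to0$ as $t\to T_0^-$ when there are no
disturbances (\emph{fixed-time stability}). In general, it should give the
\emph{ISS estimate}
\begin{align}\label{iss}
\|u[t]\|\le C_0e^{-t}\|u_0\|+C_1\delta(t),\quad\forall t\in(0,T_0),
\end{align}
with constants $C_0,C_1$ independent of $t$, $u_0$, $f$, $d_0$, and $d_1$.

\subsection{Preliminaries}

Let $\ell:=\int_0^1a(x)^{-1/2}\dd x$. For real $q\in L^1(0,\ell)$ and
$s\in\mathbb{C}$, let $Y^q_s$ solve
\begin{align*}
Y''-qY=sY\ \text{ on }(0,\ell),\qquad Y(0)=0,\quad Y'(0)=1 .
\end{align*}
This solution is entire in $s$. Let $\mathcal G$ be the set of bounded
invertible operators $S$ on $L^2(0,\ell)$ such that $S-I$ is bounded from
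$L^2(0,\ell)$ to $C[0,\ell]$. It is a group, because
$S_1S_2-I=(S_1-I)S_2+(S_2-I)$ and $S^{-1}-I=-(S-I)S^{-1}$.

The first lemma contains all the dependence on the damping parameter.

\begin{lemma}\label{lem:B}
Let $Bh(z):=\frac12\int_0^zyh(y)\dd y$ on $L^2(0,\ell)$. For all
$\lambda,s\in\R$,
\begin{align*}
e^{\lambda B}\in\mathcal G,\qquad e^{\lambda B}Y^0_s=Y^0_{s+\lambda},\qquad
\|e^{\lambda B}\|\le e^{\ell\sqrt{|\lambda|}} .
\end{align*}
\end{lemma}

\begin{proof}
The first claim holds because $B$ is bounded from $L^2(0,\ell)$ to
$C[0,\ell]$. Integrating $Y^0_s(z)=\sum_{m\ge0}s^mz^{2m+1}/(2m+1)!$ term by
term gives
\begin{align*}
BY^0_s(z)=\sum_{m\ge0}\frac{(m+1)s^mz^{2m+3}}{(2m+3)!}=\partial_sY^0_s(z),
\end{align*}
which is \eqref{key}. Hence $e^{-\lambda B}Y^0_{s+\lambda}$ is constant in
$\lambda$, and the second claim follows.

Since $B$ is integration with respect to $z^2/4$, for $n\ge1$ we have
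\begin{align}\label{Bn}
B^nh(z)=\int_0^z\frac{y}{2\,(n-1)!}\Bigl(\frac{z^2-y^2}{4}\Bigr)^{n-1}h(y)\dd y .
\end{align}
As $y\le z$, the integral of this kernel in either variable is at most
$(\ell^2/4)^n/n!$. By Schur's test, the same number bounds $\|B^n\|$. Thus
\[
\|e^{\lambda B}\|\le\sum_{n\ge0}
\biggl(\frac{(\ell\sqrt{|\lambda|}/2)^n}{n!}\biggr)^{2}
\le e^{\ell\sqrt{|\lambda|}} .\qedhere
\]
\end{proof}

The second lemma is classical and purely qualitative. We use the following
form of the Paley--Wiener theorem \cite[Theorem~19.3]{Rudin} and Plancherel's
identity. Let $\Phi$ be an odd entire function that is real and square
integrable on $\R$ and satisfies $|\Phi(\omega)|\le Ce^{z|\omega|}$ on
$\mathbb{C}$. Then $\Phi(\omega)=\int_0^zg(y)\sin(\omega y)\dd y$ for a real
$g\in L^2(0,z)$, and $\pi\|g\|^2=\int_\R\Phi^2\dd\omega$.

\begin{lemma}\label{lem:P}
For every real $q\in L^1(0,\ell)$, there is $P_q\in\mathcal G$ such that
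$P_qY^0_s=Y^q_s$ for all $s\in\R$.
\end{lemma}

\begin{proof}
The function $\Phi_z(\omega):=\omega Y^q_{-\omega^2}(z)-\sin(\omega z)$ is odd,
entire, and real on $\R$. Variation of constants gives
\begin{align*}
\Phi_z(\omega)=\int_0^z\frac{\sin(\omega(z-y))}{\omega}\,q(y)
\bigl(\sin(\omega y)+\Phi_y(\omega)\bigr)\dd y .
\end{align*}
We have $|\sin(\omega y)|\le e^{|\im\omega|y}$ and
$|\sin(\omega y)/\omega|\le ye^{|\im\omega|y}$. Therefore
$m(z):=e^{-|\im\omega|z}|\Phi_z(\omega)|$ satisfies
$m(z)\le\frac{1+\ell}{1+|\omega|}\int_0^z|q|(1+m)\dd y$, and Gronwall's
inequality yields
\begin{align*}
|\Phi_z(\omega)|\le\frac{Ce^{|\im\omega|z}}{1+|\omega|},
\quad\forall z\in[0,\ell],\ \omega\in\mathbb{C}.
\end{align*}
Hence $\Phi_z(\omega)=\int_0^zg_z(y)\sin(\omega y)\dd y$. Extend $g_z$ by zero.
By Plancherel's identity and dominated convergence, $z\mapsto g_z$ is
continuous from $[0,\ell]$ to $L^2(0,\ell)$. So
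$Nh(z):=\int_0^zg_z(y)h(y)\dd y$ is bounded from $L^2(0,\ell)$ to $C[0,\ell]$.
The operator $P_q:=I+N$ maps $Y^0_s$ to $Y^q_s$ for $s=-\omega^2\ne0$, and for
$s=0$ by continuity. Finally, iterating $|Nh(z)|^2\le C'\int_0^zh^2\dd y$ gives
$\|N^n\|^2\le(C'\ell)^n/n!$, so the Neumann series inverts $P_q$.
\end{proof}

We now return to $(0,1)$. For $s\in\R$, let $\varphi_s$ and $\psi_s$ be the
solutions of
\begin{align*}
(A+c)\varphi_s=s\varphi_s,\qquad A\psi_s=s\psi_s
\end{align*}
with value $0$ and derivative $1$ at $x=0$. Note that
$e_j=e_j'(0)\psi_{-\mu_j}$.

\begin{lemma}\label{lem:K}
There is $M\ge1$, depending only on $a$ and $c$, with the following property.
For every $\lambda>0$, there is a bounded invertible operator $K_\lambda$ on
$L^2(0,1)$ such that
\begin{align}\label{K}
\|K_\lambda\|\,\|K_\lambda^{-1}\|\le Me^{2\ell\sqrt\lambda}
\quad\text{and}\quad K_\lambda\varphi_s=\psi_{s+\lambda},\quad\forall s\in\R .
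\end{align}
Moreover, there is a unique $\kappa_\lambda\in L^2(0,1)$ such that
\begin{align}\label{gain}
\langle\kappa_\lambda,\varphi_s\rangle=\varphi_s(1)-\psi_{s+\lambda}(1),
\quad\forall s\in\R .
\end{align}
\end{lemma}

\begin{proof}
Let $z(x):=\int_0^xa(y)^{-1/2}\dd y$, and regard $\rho:=a^{1/4}$ and $c$ as
functions of $z$. Then $\rho\in H^2(0,\ell)$, so $r:=\rho_{zz}/\rho$ belongs to
$L^2(0,\ell)$. Liouville's map $(Rh)(z(x)):=a(x)^{1/4}h(x)$ is unitary from
$L^2(0,1)$ to $L^2(0,\ell)$, and is an isomorphism from $C[0,1]$ to
$C[0,\ell]$. Since $Ah=\rho^{-2}(\rho^2h_z)_z$, we have $RAh=(Rh)_{zz}-rRh$.
Hence $R\varphi_s=a(0)^{3/4}Y^{r-c}_s$ and $R\psi_s=a(0)^{3/4}Y^r_s$. By
Lemmas~\ref{lem:B} and~\ref{lem:P}, the operator
\begin{align}\label{factor}
K_\lambda:=R^{-1}P_r\,e^{\lambda B}\,P_{r-c}^{-1}R
\end{align}
satisfies \eqref{K} with
$M:=\|P_r\|\|P_r^{-1}\|\|P_{r-c}\|\|P_{r-c}^{-1}\|$.

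As $\mathcal G$ is a group, $h\mapsto(h-K_\lambda h)(1)$ is a bounded
functional on $L^2(0,1)$. Its Riesz representative $\kappa_\lambda$ satisfies
\eqref{gain}. It is unique because the span of the $\varphi_s$ contains every
$K_\lambda^{-1}e_j$ and is therefore dense.
\end{proof}

\begin{remark}
If $a\equiv1$ and $c$ is constant, then $K_\lambda=e^{\alpha B}$ with
$\alpha:=\lambda+c$. Summing \eqref{Bn} shows that $I-K_\lambda$ has the kernel
$-\alpha y\,I_1\bigl(\sqrt{\alpha(x^2-y^2)}\bigr)/\sqrt{\alpha(x^2-y^2)}$, where
$I_1$ is the modified Bessel function. This is the formula of
\cite[Chapter~4]{KS}.
\end{remark}

\section{Control design}\label{sec:design}

We first check that the $\kappa_\lambda$ are the gains used in \cite{ZZ}. We
then state the results for the two choices of $T_0$ considered there: a value
of the Riemann zeta function (Case~I) and an arbitrary positive number
(Case~II).

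\subsection{A lemma on the feedback gains}

In \cite{CN,ZZ}, the gain is $k(1,\cdot)$, where $k\in H^1(D)$ and its trace
$\gamma(x):=k(x,x)$ satisfy
\begin{subequations}\label{kernel}
\begin{align}
&(a(x)k_x)_x-(a(y)k_y)_y=(\lambda+c(y))k\quad\text{in }D,\label{kernel-a}\\
&2a\gamma'+a'\gamma=-(\lambda+c),\qquad k(\cdot,0)=0.\label{kernel-b}
\end{align}
\end{subequations}
The weak form of \eqref{kernel-a} is
\begin{align}\label{green}
\int_D\bigl(a(y)k_y\eta_y-a(x)k_x\eta_x\bigr)
-\int_0^1a(x)\gamma'(x)\eta(x,x)\dd x=\int_D(\lambda+c(y))k\eta
\end{align}
for all $\eta\in C^1(D)$ that vanish on $\{y=0\}$ and $\{x=1\}$; see
Remark~\ref{rem:weak}. The next lemma serves only to identify the controller.
The stability proof uses neither this lemma nor the solvability of
\eqref{kernel}.

\begin{lemma}\label{lem:same}
If $\lambda>0$ and $k\in H^1(D)$ solves \eqref{kernel}, then
$k(1,\cdot)=\kappa_\lambda$.
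\end{lemma}

\begin{proof}
This is the usual backstepping computation. Let $h:=\varphi_s$ and
$J(x):=\int_0^xk(x,y)h(y)\dd y$. Then $J\in H^1(0,1)$, $J(0)=0$, and
\begin{align*}
\int_0^xk_xh\dd y=J'-\gamma h,\qquad
\int_0^xa(y)k_yh'\dd y=a\gamma h'-\int_0^xk\,Ah\dd y .
\end{align*}
In \eqref{green}, take $\eta=\chi(x)h(y)$ with $\chi\in C^1[0,1]$ and
$\chi(1)=0$. Using $\int_0^1a\gamma h\chi'=-\int_0^1(a\gamma h)'\chi$ and
\eqref{kernel-b}, we get
\begin{align*}
-\int_0^1aJ'\chi'\dd x=\int_0^1\bigl((s+\lambda)J-(\lambda+c)h\bigr)\chi\dd x .
\end{align*}
Thus $AJ=(s+\lambda)J-(\lambda+c)h$, and $J'(0)=0$ because $\chi(0)$ is
arbitrary. So $h-J$ solves the initial value problem that defines
$\psi_{s+\lambda}$. Evaluating at $x=1$ shows that $k(1,\cdot)$ satisfies
\eqref{gain}.
\end{proof}

\begin{remark}\label{rem:weak}
Identity \eqref{green} holds even if \eqref{kernel-a} is only assumed in the
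sense of distributions. To see this, use the coordinates $\xi:=z(y)$ and
$\nu:=z(x)-z(y)$, and test with $\eta\min\{1,\nu/\varepsilon\}\in H^1_0(D)$.
With $\hat\eta:=\sqrt{a(x)a(y)}\,\eta$, the derivatives of the cutoff contribute
\begin{align*}
-\frac1\varepsilon\int_0^\varepsilon\!\!\int_0^{\ell-\nu}
k_\xi\hat\eta\dd\xi\dd\nu
=\frac1\varepsilon\int_0^\varepsilon\!\!\int_0^{\ell-\nu}
k\hat\eta_\xi\dd\xi\dd\nu .
\end{align*}
As $\varepsilon\to0$, the trace theorem gives the limit
$\int_0^1\gamma\,(a\eta(x,x))'\dd x=-\int_0^1a\gamma'\eta(x,x)\dd x$.
\end{remark}

\subsection{Control design in Case I}

Fix $\sigma>0$, times $0=t_0<t_1<\cdots$ tending to $T_0$, and rates
$\lambda_n>0$. Let $v$ solve \eqref{plant} with initial datum $u_0$, no
disturbances, and control
\begin{align*}
V(t):=\langle\kappa_{\lambda_n},v[t]\rangle,\quad t\in[t_n,t_{n+1}),\
n\in\mathbb{N}.
\end{align*}
Let $w$ solve \eqref{plant} with initial datum $0$, disturbances $f,d_0,d_1$,
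and control $W(t):=\langle\kappa_\sigma,w[t]\rangle$. The control law is
\begin{align}\label{control}
U(t):=V(t)+W(t).
\end{align}
By Lemma~\ref{lem:same}, it coincides with the control law of \cite{ZZ}.

In Case~I, for arbitrary $p>1$ and $\lambda_0>0$, the parameters are
\begin{align}\label{case1}
t_{n+1}-t_n:=\frac1{(n+1)^p},\qquad\lambda_n:=n^{2(p+1)}+\lambda_0,\qquad
T_0:=\zeta(p)=\sum_{i\ge1}\frac1{i^p}.
\end{align}

\begin{theorem}[{\cite[Theorem~1]{ZZ}}]\label{thm1}
Under the assumptions of Section~\ref{sec:problem}, system \eqref{plant} with
the control \eqref{control} and the parameters \eqref{case1} has a unique
solution on $[0,T_0)$. Moreover:
\begin{enumerate}[(i)]
\item if $f\equiv d_0\equiv d_1\equiv0$, then $\lim_{t\to T_0^-}\|u[t]\|=0$;
\item the ISS estimate \eqref{iss} holds, with $C_0$ depending only on
$a,c,\lambda_0,p$, and $C_1$ depending only on $a,c,\sigma$.
\end{enumerate}
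\end{theorem}

\subsection{Control design in Case II}

In Case~II, for arbitrary $T_0>0$ and $\lambda_0>0$, the parameters are
\begin{align}\label{case2}
t_n:=T_0-\frac{T_0}{n+1},\qquad\lambda_n:=n^6+\lambda_0 .
\end{align}

\begin{theorem}[{\cite[Theorem~2]{ZZ}}]\label{thm2}
Under the assumptions of Section~\ref{sec:problem}, all conclusions of
Theorem~\ref{thm1} hold for the control \eqref{control} with the parameters
\eqref{case2}. Here $C_0$ depends only on $a,c,\lambda_0,T_0$.
\end{theorem}

\section{Stability assessment}\label{sec:stability}

We need two lemmas on system \eqref{plant} with a time-invariant gain. They
apply on any interval $[0,T]$ with $\delta(T)<\infty$. The first one holds for
every gain.

\begin{lemma}\label{lem:wp}
Let $\kappa\in L^2(0,1)$ and $U(t)=\langle\kappa,u[t]\rangle$. Then
\eqref{plant} has a unique solution, and there is $\theta>0$, depending only on
$a,c,\kappa$, such that
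\begin{align*}
\|u[t]\|\le e^{\theta t}\bigl(2\|u_0\|+\delta(t)\bigr),\quad\forall t\in(0,T].
\end{align*}
\end{lemma}

\begin{proof}
The function $E:=(ae_j')^2+\mu_jae_j^2$ satisfies
$\int_0^1E\dd x\le2\Lambda\mu_j$ and $E'=\mu_ja'e_j^2$. Hence
$(ae_j')^2\le E\le(2\Lambda+\|a'\|_{L^\infty})\mu_j$ on $[0,1]$. It follows
that, with $C$ depending only on $a,c,\kappa$,
\begin{align*}
|F_j(t)|\le C\sqrt{\mu_j}\,\bigl(\|u[t]\|+\delta(T)\bigr)
\quad\text{for a.e. }t\in(0,T).
\end{align*}
Equip $C([0,T];L^2(0,1))$ with the norm
$\|u\|_\theta:=\max_te^{-\theta t}\|u[t]\|$. The integral in \eqref{modes} is
then bounded in absolute value by
\begin{align}\label{modebound}
e^{\theta t}\,\frac{C\sqrt{\mu_j}}{\mu_j+\theta}\,
\bigl(\|u\|_\theta+\delta(T)\bigr).
\end{align}
Since $\sum_j1/\mu_j<\infty$, we can fix $\theta$ so large that
$C^2\sum_j\mu_j/(\mu_j+\theta)^2\le1/4$.

Let $\Gamma u$ be the function whose $j$th coefficient is the right-hand side
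of \eqref{modes}. By \eqref{modebound}, its series converges in $L^2(0,1)$
uniformly in $t$. So $\Gamma u$ is continuous, and
\begin{align*}
\|\Gamma u\|_\theta\le\|u_0\|+\tfrac12\bigl(\|u\|_\theta+\delta(T)\bigr).
\end{align*}
The same bound with zero data shows that the affine map $\Gamma$ is a
contraction. Its fixed point is the unique solution and satisfies
$\|u\|_\theta\le2\|u_0\|+\delta(T)$. Apply this with $T=t$.
\end{proof}

\begin{lemma}\label{lem:decay}
Let $\lambda>0$ and $U(t)=\langle\kappa_\lambda,u[t]\rangle$. Then there is
$L_\lambda>0$, depending only on $a,c,\lambda$, such that the solution of
\eqref{plant} satisfies
\begin{align*}
\|u[t]\|\le Me^{2\ell\sqrt\lambda-\lambda t}\|u_0\|+L_\lambda\delta(t),
\quad\forall t\in(0,T].
\end{align*}
\end{lemma}

\begin{proof}
By linearity, we may treat the initial datum and the disturbances separately.

Suppose that there are no disturbances. For $s=-\mu_j-\lambda$, we have
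$\psi_{s+\lambda}(1)=0$, so \eqref{gain} reads
$\varphi_s(1)=\langle\kappa_\lambda,\varphi_s\rangle$. Thus $e^{st}\varphi_s$ is
a classical solution of the closed-loop system. As $K_\lambda^{-1}e_j$ is a
multiple of $\varphi_s$, the formula
\begin{align*}
u[t]=e^{-\lambda t}K_\lambda^{-1}\sum_{i\ge1}e^{-\mu_it}
\langle K_\lambda u_0,e_i\rangle e_i
\end{align*}
holds for every $u_0=K_\lambda^{-1}e_j$. Both sides are bounded and linear in
$u_0$, the left-hand side by Lemma~\ref{lem:wp}. So the formula holds for all
$u_0$, and \eqref{K} gives the first term of the estimate.

Now suppose that $u_0=0$. Choose $\tau>0$ with
$Me^{2\ell\sqrt\lambda-\lambda\tau}\le1/2$. For $t\le\tau$,
Lemma~\ref{lem:wp} gives $\|u[t]\|\le e^{\theta\tau}\delta(t)$. For $t>\tau$,
restart the system at time $t-\tau$. Linearity, the first part of the proof,
and Lemma~\ref{lem:wp} give
\begin{align*}
\|u[t]\|\le\tfrac12\|u[t-\tau]\|+e^{\theta\tau}\delta(t).
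\end{align*}
Since $\delta$ is nondecreasing, induction yields
$\|u[t]\|\le2e^{\theta\tau}\delta(t)$ for all $t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm1} and Theorem~\ref{thm2}]
Lemma~\ref{lem:wp} determines $w$ on $[0,T_0)$, and $v$ successively on each
$[t_n,t_{n+1}]$. By linearity, $u=v+w$ solves \eqref{plant} with the control
\eqref{control}. It is the only solution, by Lemma~\ref{lem:wp} with $\kappa=0$
applied to the difference of two solutions.

Applying Lemma~\ref{lem:decay} to $v$ on successive intervals gives
$\|v[t]\|\le b_n\|u_0\|$ for $t\in[t_n,t_{n+1}]$, where
\begin{align*}
b_0:=Me^{2\ell\sqrt{\lambda_0}},\qquad
b_{n+1}:=b_n\,M\exp\Bigl(2\ell\sqrt{\lambda_{n+1}}
-\lambda_n(t_{n+1}-t_n)\Bigr).
\end{align*}
In Case~I, $\sqrt{\lambda_{n+1}}\sim n^{p+1}$ and
$\lambda_n(t_{n+1}-t_n)\sim n^{p+2}$. In Case~II,
$\sqrt{\lambda_{n+1}}\sim n^3$ and $\lambda_n(t_{n+1}-t_n)\sim T_0n^4$. In both
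cases $b_{n+1}/b_n\to0$, and hence $b_n\to0$. Applying Lemma~\ref{lem:decay} to
$w$ as well, we obtain
\begin{align*}
\|u[t]\|\le b_n\|u_0\|+L_\sigma\delta(t),\quad\forall t\in(t_n,t_{n+1}].
\end{align*}
This proves (i). It also proves (ii), with $C_0:=e^{T_0}\max_nb_n$ and
$C_1:=L_\sigma$.
\end{proof}

\begin{remark}
Applying the backstepping transformation to $w$ produces the source term
$-a(0)k_y(x,0)d_0(t)$, which is missing from the target system
\cite[(15a)]{ZZ}. The proof above never transforms the disturbed system, so it
covers $d_0\not\equiv0$ without any information on the trace of $k_y$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

We have reproved the fixed-time stability and ISS theorems of \cite{ZZ} for the
same controller and under the same hypotheses. The factorization
\eqref{factor} reduces the overshoot estimate to one exponential series, and
one contraction gives well-posedness and the bound on the disturbances. The
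argument does not recover the auxiliary $H^1$-estimates of the kernels in
\cite{CN} or the auxiliary $L^\infty$-estimate in \cite{ZZ}. It shows that the
two theorems do not require them.

\end{document}
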